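# The limits of voting in quickest detection under fractional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chakraborty propose to detect a change common to $R$ independent replications by running the same signature stopping rule on each and waiting for $k$ alarms. We determine how small the Bayes risk of this scheme can be, over all local stopping rules. The noise is a $d$-dimensional fractional Brownian motion with $H\ne1/2$. The change-point has a bounded density on $[0,T]$ that is bounded below on some interval.

Suppose that the noises before and after the change are independent and that an explicit entropy rate $d\kappa(H)$ is below one. The optimal risk is then $(\sqrt k/R)^{\gamma k/(k+1)+o(1)}$, uniformly for $k/R$ bounded away from one. The exponent $\gamma$ is explicit and does not depend on the drift. It equals $|\cos\pi H|/(1-|\cos\pi H|)$ when $d=1$ and $0.1\le H\le0.9$.

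Suppose instead that the same noise continues and a nonzero drift appears. For a fixed fraction of votes, the optimal risk has order $\log\log R/\log R$ if $H<1/2$, and $((\log\log R)^2/\log R)^{1/(2-2H)}$ if $H>1/2$. Signature rules of unrestricted level attain all these rates.

## 1. Introduction

### 1.1. Quickest detection with several sensors

In Bayesian quickest detection, the law of a process changes at a random time $\theta$, and one seeks a stopping time minimizing $\mathbb P(\tau<\theta)+c\,\mathbb E(\tau-\theta)^+$ [12]. When $R$ sensors see the same change, a simple scheme lets each raise one irreversible alarm and stops at the $k$-th. Such one-shot and voting rules have been analysed for Brownian or independent observations, with $R$ fixed and the false alarm rate tending to zero [4, 6]. For one sensor with fractional noise, see [15].

### 1.2. Voting with signature alarms

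Wang and Chakraborty [13] use alarms triggered by a linear functional of the signature. They stop when a fraction $\alpha$ of the replications have raised one. Their Proposition 4.4 bounds the false alarm probability by a term exponentially small in $R$, and the delay by a constant plus such a term. The constant does not decrease with $R$. We ask how small the total risk can become when the local rule and the quorum are tuned to $R$.

Their fractional model has two readings. The general setup concatenates two independent paths, while Example 3.9 writes both regimes with the same noise. These agree for $H=1/2$. For $H\neq1/2$ they lead to very different answers, so we treat both.

### 1.3. The junction of two independent paths

For $H\ne1/2$, the joint law of the increments on two adjacent intervals is singular with respect to the product of its marginals [11, Theorem 5.10]; see also [10]. A junction at a known time is therefore visible. At an unknown time, it competes with chance fluctuations elsewhere.

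Davis and Monroe [3] studied this competition for a square-root drift in Brownian motion, and Yaskov [14] completed their analysis. Here the perturbation is in the covariance. We need the exact polynomial relation between power and false alarm probability, which we obtain from a moment criterion of Kahane–Peyrière type [7].

### 1.4. Contribution

All results assume $H\ne1/2$, and those on risk use Assumption 3.1 on the prior.

(i) *Independent noises.* When $d\kappa<1$, we find the risk exponent for every quorum with $k/R$ bounded away from one (Theorem 3.2). First alarm and majority both have exponent $\gamma/2$. A slowly growing quorum has exponent $\gamma$, and no quorum does better.

(ii) *Shared noise.* For a nonzero drift and a fixed fraction of votes, we find the exact order of the risk. It is logarithmic in $R$ and takes different forms on the two sides of $H=1/2$ (Theorem 3.3).

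(iii) *A single detector.* In the setting of (i), the best power at false alarm probability $\varepsilon$ is $\varepsilon^{1/(1+\gamma)+o(1)}$, uniformly in the length of the window (Proposition 4.1).

We know of no earlier determination of these rates.

### 1.5. Structure of the paper

Section 2 collects standard tools and Section 3 states the results. Section 4 studies one detector, Section 5 studies the vote, and Section 6 concludes. Appendix A contains a trace computation.

## 2. Preliminaries

We write $C$ and $c'$ for positive constants that may change from line to line. Scalar formulas and operators act coordinatewise on $L^2(\mathbb R;\mathbb R^d)$.

### 2.1. Fractional Brownian motion

Put $a=H-\frac12$ and let $W$ be white noise on $\mathbb R$. Up to a constant factor, fractional Brownian motion has increments [9]
$$B_t-B_u=W(b_{u,t}),\qquad b_{u,t}(x)=(t-x)_+^a-(u-x)_+^a .$$
The integral $\int_v^t(t-x)^a(x-v)^{-a}dx$ is a constant multiple of $t-v$. Adding a drift $r(t-v)^+$ up to time $v+2h$ therefore shifts $W$ by a function of norm at most $m=Ch^{1-H}$.

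### 2.2. Gaussian likelihood ratios

If two laws $P',P''$ differ by such a shift, the Cameron–Martin formula and Hölder's inequality give
$$P'(A)\le e^{(q-1)m^2/2}P''(A)^{1-1/q},\qquad q>1.\tag{2.1}$$
Let $S$ be symmetric of finite rank, and let $L$ be the density of the centred Gaussian field with covariance $I+S$ relative to white noise. Diagonalizing $S$ gives
$$EL^q=\exp\operatorname{tr}\varphi_q(S),\qquad \varphi_q(x)=-\tfrac{q-1}2\log(1+x)-\tfrac12\log(1-(q-1)x),\tag{2.2}$$
whenever the logarithms are defined on the spectrum. Note that $\varphi_q(0)=\varphi_q'(0)=0$.

### 2.3. Martingale inequalities

Let $1<q<\infty$. We use Burkholder's inequality for a martingale $(Z_i,\mathcal G_i)$, and the dual form of Doob's inequality for variables $F_i\ge0$ [2]:
$$\|Z_j-Z_0\|_q\le C_q\Big\|\Big(\sum_{i\le j}(Z_i-Z_{i-1})^2\Big)^{1/2}\Big\|_q,\qquad \Big\|\sum_iE[F_i|\mathcal G_i]\Big\|_q\le C_q\Big\|\sum_iF_i\Big\|_q .$$

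## 3. Quickest detection by voting

### 3.1. Problem setup

Fix $H\in(0,1)\setminus\{\frac12\}$, $\sigma>0$ and $r\in\mathbb R^d$. Let $B,B'$ be independent standard $d$-dimensional fractional Brownian motions. Given $\theta=v$, the observation follows the *independent* or the *shared* model:
$$X_t=\sigma B_{t\wedge v}+\sigma(B'_{t\vee v}-B'_v)+r(t-v)^+,\tag{I}$$
$$X_t=\sigma B_t+r(t-v)^+.\tag{S}$$
Let $P_v$ be its law on continuous paths over $[0,T]$ starting at zero, with canonical filtration $(\mathcal F_t)$. Let $P$ be the law of $\sigma B$. Then $P_v=P$ on $\mathcal F_v$. Given $\theta=v$, the replications $X^1,\dots,X^R$ are independent with law $P_v$.

**Assumption 3.1.** The law $\nu$ of $\theta$ is carried by $[0,T]$. It has a bounded density, which is bounded below by a positive constant on some interval.

### 3.2. The objective

A *local rule* is a stopping time $\tau$ with values in $[0,T]\cup\{\infty\}$. Let $\tau^{(k)}$ be the $k$-th smallest of $\tau(X^1),\dots,\tau(X^R)$. The rule of [13, Section 4.3] has $k=\lfloor\alpha R\rfloor+1$. For $c>0$, set
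$$V_{R,k}=\inf_\tau\Big\{\mathbb P(\tau^{(k)}<\theta)+c\,\mathbb E(\tau^{(k)}\wedge T-\theta)^+\Big\}.$$
The right-continuous filtration gives the same infimum, since an alarm can be postponed by an arbitrarily short time.

Let $V^{\rm sig}_{R,k}\ge V_{R,k}$ be the infimum over the rules
$$\tau_l=\inf\{t\le T:|\langle l,\widehat{\mathbb X}^{<\infty}_{0,t}\rangle|\ge1\}$$
in which the functional is a polynomial in $t$ and the coordinates of $\int_0^ts^jX_s\,ds$, $j\ge0$. By the shuffle identity, these polynomials are linear functionals of the time-augmented signature. They are defined for every continuous path.

### 3.3. The optimal risk

Put $\rho=|\cos\pi H|$ and
$$\Lambda(q)=\frac{\arcsin^2(q\rho)-q\arcsin^2\rho}{2\pi^2}\quad(0\le q\le1/\rho),\qquad \kappa=\Lambda'(1)=\frac{a\tan\pi a}{\pi}-\frac{a^2}2 .$$
The function $\Lambda$ is strictly convex and $\Lambda(1)=0$. When $d\kappa<1$, define
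$$q_*=\sup\{q\in(1,1/\rho):d\Lambda(q)<q-1\},\qquad\gamma=\frac1{q_*-1}.$$

**Theorem 3.2.** *Consider model (I) under Assumption 3.1, with $d\kappa<1$ and any drift $r$. Fix $\alpha\in(0,1)$. As $R\to\infty$, uniformly in $1\le k\le\alpha R$,*
$$V_{R,k}=\Big(\frac{\sqrt k}R\Big)^{\gamma\frac k{k+1}+o(1)} .$$
*Moreover, $\min_{1\le k\le R}V_{R,k}=R^{-\gamma+o(1)}$. Both statements also hold for $V^{\rm sig}$.*

**Theorem 3.3.** *Consider model (S) under Assumption 3.1, with $r\ne0$. Put*
$$\delta_R=\frac{\log\log R}{\log R}\ \ \text{if }H<\tfrac12,\qquad\delta_R=\Big(\frac{(\log\log R)^2}{\log R}\Big)^{1/(2-2H)}\ \ \text{if }H>\tfrac12 .$$
*For each $\alpha\in(0,1)$ and all large $R$,*
$$c'\delta_R\le\min_{1\le k\le R}V_{R,k}\le V^{\rm sig}_{R,\lfloor\alpha R\rfloor+1}\le C\delta_R .$$

For comparison, we record what happens when the paths are pooled. This is the analogue of the singular case in [3].

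**Proposition 3.4.** *In model (I) under Assumption 3.1, if $Rd\kappa>1$, the infimum of the risk over stopping times of $(X^1,\dots,X^R)$ is zero.*

**Example 3.5.** By convexity, $d\Lambda(1/\rho)\le1/\rho-1$ implies both $d\kappa<1$ and $\gamma=\rho/(1-\rho)$. For $d=1$ this condition reads $9\rho-4a^2\le8$, and it holds for $0.1\le H\le0.9$.

The experiments of [13] use $d=1$ and $H=0.35$, where $\gamma\approx0.83$ and $1/\kappa\approx76.5$. In model (I), majority voting thus has risk exponent about $0.42$, while 77 pooled paths already give risk zero. In model (S), the best voting risk has order $\log\log R/\log R$.

## 4. The power of a single detector

This section concerns model (I).

**Proposition 4.1.** *Suppose $d\kappa<1$.*

*(i) For $1<q<q_*$ there is $M\ge1$ such that, for all $0\le t<t+2h\le T$ and $A\in\mathcal F_{t+2h}$,*
$$\frac1h\int_t^{t+h}P_v(A)\,dv\le M\,P(A)^{1-1/q}.\tag{4.1}$$

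*(ii) For $q>q_*$ there is $\varepsilon_0>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $0<2h\le t\le T-2h$, some $A\in\mathcal F_{t+2h}$ satisfies $P(A)\le\varepsilon$ and $P_v(A)\ge\varepsilon^{1-1/q}$ for every $v\in[t,t+h]$.*

Both ranges of $q$ are open. By (2.1) with a large exponent, and Jensen's inequality, it suffices to treat $r=0$. We then rescale and translate time so that $[t,t+h]=[2,3]$. In (i) we allow $A$ to depend on all increments in $(-\infty,4]$. In (ii) we use only those in $[0,4]$.

### 4.1. The covariance of a junction

Define
$$\Gamma_vf(x)=\frac{\sin\pi a}\pi\,\mathbf 1_{\{x<v\}}\int_v^\infty\Big(\frac{v-x}{y-v}\Big)^a\frac{f(y)}{y-x}\,dy,\qquad K_v=2\Gamma_v^*\Gamma_v-\Gamma_v-\Gamma_v^* .$$
The operator $\Gamma_v$ is a white noise form of the classical prediction formula [5]. The $K_v$ are translates of one another, and $K_v$ commutes with dilations about $v$. For an interval $D$, put
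$$w_D(v)=(1+\operatorname{dist}(v,D)/|D|)^{-3/2}.$$

**Lemma 4.2.** *(a) The spectrum of $I+K_v$ lies in $[\frac1{1+\rho},\frac1{1-\rho}]$ and contains the upper endpoint.*

*(b) Up to a constant factor, the increments of $X$ under $P_v$ have the law of $\xi(b_{u,t})$, where $\xi$ is a centred Gaussian field with covariance $I+K_v$.*

*(c) If $f$ is supported in $D$ and has mean zero, then $\|K_vf\|\le Cw_D(v)\|f\|$. If $\operatorname{dist}(v,D)\ge|D|$, the restriction of $K_v$ to such functions has Hilbert–Schmidt norm at most $Cw_D(v)$.*

*Proof.* (a) Apply the unitary map $f\mapsto e^{z/2}\big(f(v-e^z),f(v+e^z)\big)$. Then $\Gamma_v$ sends the second component to the first by convolution with $\frac{\sin\pi a}{\pi}\frac{e^{az}}{2\cosh(z/2)}$. Its Fourier multiplier is $\mu(\lambda)=\sin\pi a/\cos\pi(a-i\lambda)$.

Put $\rho_\lambda=\rho/\cosh\pi\lambda$, so that $1+|\mu|^2=(1-\rho_\lambda^2)^{-1}$. The symbol of $I+K_v$ is
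$$\begin{pmatrix}1&-\mu\\-\bar\mu&1+2|\mu|^2\end{pmatrix},\qquad\text{with eigenvalues }\frac1{1\pm\rho_\lambda}.\tag{4.2}$$

(b) For $t>v$, the substitution $u=(t-y)/(y-v)$ in the definition of $\Gamma_v$ gives
$$b_{v,t}=(I+\Gamma_v)\big[(t-\cdot)^a\mathbf 1_{(v,t)}\big].\tag{4.3}$$
With independent white noises $W,W'$, set
$$\xi(f)=W(\mathbf 1_{(-\infty,v)}f-\Gamma_vf)+W'(\mathbf 1_{(v,\infty)}f+\Gamma_vf).$$
This field has covariance $I+K_v$. It equals $W$ on functions supported before $v$, and (4.3) gives $\xi(b_{v,t})=W'(b_{v,t})$.

(c) For $f$ with compact support away from $v$, write $K_vf=\int f(y)\,\omega(y)\,dy$ with $\omega(y)\in L^2$. For $y>v$, the vector $\omega(y)$ is $2\Gamma_v^*-I$ applied to a column of the kernel of $\Gamma_v$. For $y<v$, it is minus a column of the kernel of $\Gamma_v^*$. Since $|a|<1/2$, scaling and differentiation give
$$\|\omega(y)\|\le C|y-v|^{-1/2},\qquad\|\omega'(y)\|\le C|y-v|^{-3/2}.\tag{4.4}$$
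When $f$ has mean zero we may subtract a constant from $\omega$. This proves (c) if $\operatorname{dist}(v,D)\ge|D|$. Otherwise use the boundedness of $K_v$. ∎

We also write $P_v$ for the law of $\xi$, and $P$ for that of white noise. Let $J=[1,4]$. Let $\Pi_n$ project onto the functions supported in $J$ that are constant on dyadic cells of length $2^{-n}$.

**Lemma 4.3.** *Let $S_n(v)$, $v\in[2,3]$, be symmetric of finite rank, with $\frac1{1+\rho}\le I+S_n(v)\le\frac1{1-\rho}$. Suppose that $\|S_n(v)-\Pi_nK_v\Pi_n\|_{\rm HS}$ is bounded in $n$ and $v$. Then, for $0<q<1/\rho$ and uniformly in $v$,*
$$\exp\operatorname{tr}\varphi_q(S_n(v))=2^{n(d\Lambda(q)+o(1))}.$$

*Proof.* See Appendix A. ∎

### 4.2. An upper bound on the power

*Proof of Proposition 4.1(i).* All moments are taken under $P$.

*Step 1: the martingale.* First reveal $\xi$ on $(-\infty,1)$ and on the range of $\Pi_0$. Then reveal the Haar coefficients $\xi(\psi_1),\xi(\psi_2),\dots$ on $J$, one scalar at a time, from coarse to fine. Let $\mathcal G_i$ be the resulting filtration and $Q_i$ the projection onto the revealed subspace. Level $n\ge1$ consists of $O(2^n)$ functions with supports of length $2^{1-n}$. At its end, $Q_i=\mathbf 1_{(-\infty,1)}+\Pi_n$.

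The compression of $K_v$ to $(-\infty,1)$ vanishes, so $Q_iK_vQ_i$ has finite rank. Let $L_i(v)$ be a jointly measurable density of $P_v$ on $\mathcal G_i$. We have
$$\|\mathbf 1_{(-\infty,1)}K_v\mathbf 1_J\|_{\rm HS}^2\le C\int_1^\infty\!\!\int_0^2(x/y)^{2a}x^{-2}\,dy\,dx<\infty .$$
Hence (2.2), Lemma 4.3 and Jensen's inequality give, for $i$ up to the end of level $n$,
$$EL_i(v)^p\le2^{n(d\Lambda(p)+o(1))},\qquad1<p<1/\rho.\tag{4.5}$$
We will show that the martingale $Z_i=\int_2^3L_i(v)\,dv$ is bounded in $L^q$.

*Step 2: one increment.* Let $i$ belong to level $n$. Write $\psi=\psi_i$, $Q=Q_{i-1}$ and $w_i=w_{\operatorname{supp}\psi}$. Under $P_v$, the conditional law of $\xi(\psi)$ given $\mathcal G_{i-1}$ is $N(\xi(\beta),1+s)$, where
$$\beta=(I+QK_vQ)^{-1}QK_v\psi,\qquad s=\langle\psi-\beta,K_v\psi\rangle .$$
Lemma 4.2 gives $\|\beta\|+|s|\le Cw_i(v)$ and $1+s\ge1/(1+\rho)$. Consequently,
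$$|\log(L_i(v)/L_{i-1}(v))|\le Cw_i(v)Y_i(v),\qquad Y_i(v)=1+\xi(\psi)^2+\xi(\beta/\|\beta\|)^2,$$
where the last term is omitted if $\beta=0$.

Use the inequality $|x-y|\le(x+y)\min\{1,|\log(x/y)|\}$. It gives $|Z_i-Z_{i-1}|\le Cn^2U_i+\zeta_i$, where
$$U_i=\int_2^3w_i\,(L_i+L_{i-1})\,dv,\qquad\zeta_i=\int_2^3(L_i+L_{i-1})\mathbf 1_{\{Y_i>n^2\}}\,dv .$$
By Minkowski's and Hölder's inequalities, and (4.5) with some $p>q$, we have $\|\zeta_i\|_q\le C^ne^{-c'n^2}$. Thus $\sum_i\|\zeta_i\|_q<\infty$.

*Step 3: summation.* Maxima and sums over $i$ now run over level $n$. Since $\int w_i\,dv\le C2^{-n}$ and $d\Lambda(q)<q-1$, there is $\eta>0$ with
$$\|\max_iU_i\|_q\le\Big(\sum_i\|U_i\|_q^q\Big)^{1/q}\le C2^{n(1-q+d\Lambda(q)+o(1))/q}\le C2^{-\eta n}.$$
Let $j$ be the last index of some level, and let $n$ be at most that level. Put $F_i=\int_2^3w_iL_j\,dv$. Then $U_i=E[F_i|\mathcal G_i]+E[F_i|\mathcal G_{i-1}]$. Also $\sum_iF_i\le CZ_j$, because $\sum_iw_i\le C$. The dual Doob inequality gives $\|\sum_iU_i\|_q\le C\|Z_j\|_q$.

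Now $\sum_iU_i^2\le(\max_iU_i)\sum_iU_i$. The inequalities of Burkholder and Cauchy–Schwarz yield
$$\|Z_j\|_q\le C+C\sum_nn^22^{-\eta n/2}\,\|Z_j\|_q^{1/2}.$$
Each $\|Z_j\|_q$ is finite by (4.5), so these norms are uniformly bounded.

Hölder's inequality now gives (4.1) on $\bigcup_j\mathcal G_j$. It extends to all events of the noise on $(-\infty,4]$ by approximation in the measure $P+\int_2^3P_v\,dv$. ∎

### 4.3. Detectors that attain the exponent

We first identify coordinates of $\xi$ that can be computed from the path. On $L^2(J)$ define
$$\Phi=(I+\Gamma_0)\,(I+\mathbf 1_J\Gamma_0^*\Gamma_0\mathbf 1_J)^{-1/2}.$$
This is an isometry, since $\Gamma_0f$ is supported in $(-\infty,0)$. The operator $\Gamma_0\mathbf 1_J$ is Hilbert–Schmidt, and hence so is $\Phi-\mathbf 1_J$.

Fractional integration is injective, so the functions $(t-\cdot)_+^a$, $t\le4$, span a dense subspace of $L^2(0,4)$. By (4.3), every $\Phi f$ is a limit of linear combinations of the $b_{0,t}$, $0<t\le4$. Take approximations with summable errors. They show that $\xi(\Phi f)$ equals one Borel function of $X|_{[0,4]}$, almost surely under $P$ and under every $P_v$.

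Let $\tilde L_n(v)$ be the density of $P_v$ for the coordinates in the range of $\Phi\Pi_n$. Lemma 4.3 applies to $S_n(v)=\Pi_n\Phi^*K_v\Phi\Pi_n$ and gives
$$E\tilde L_n(v)^q=2^{n(d\Lambda(q)+o(1))},\qquad0<q<1/\rho.\tag{4.6}$$

**Lemma 4.4.** *Fix $\eta,u>0$. For all large $n$ and all $v,v'\in[2,3]$ with $|v-v'|\le2^{-n}/n$,*
$$P_v\big(\tilde L_n(v')<2^{-\eta n}\tilde L_n(v)\big)\le2\cdot2^{-u\eta n}.$$

*Proof.* Let $\mathsf T$ be the translation with $K_{v'}=\mathsf T^*K_v\mathsf T$, and let $f$ be the normalized indicator of a cell. Then $\mathsf Tf-f$ has mean zero, has squared norm at most $2/n$, and is supported in the tripled cell. Summing Lemma 4.2(c) over the cells gives
$$\|\Pi_n(K_v-K_{v'})\Pi_n\|_{\rm HS}\le2\|K_v(\mathsf T-I)\Pi_n\|_{\rm HS}\le Cn^{-1/2}.$$
The map $v\mapsto K_v$ is bounded and strongly continuous. So $v\mapsto K_v(\Phi-\mathbf 1_J)$ is uniformly continuous on $[2,3]$ in Hilbert–Schmidt norm. It follows that $\|S_n(v)-S_n(v')\|_{\rm HS}\to0$ uniformly.

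Apply (2.2) in coordinates that are standard under $P_{v'}$. It gives $E_v(\tilde L_n(v)/\tilde L_n(v'))^u\to1$, and Markov's inequality finishes the proof. ∎

Let $A_n(x)$ be the event that $\tilde L_n(v')\ge2^{nx}$ at some point $v'$ of the grid of mesh $2^{-n}/n$ in $[2,3]$.

*Proof of Proposition 4.1(ii).* *Case $q_*<1/\rho$.* Here $d\Lambda(q_*)=q_*-1$, and strict convexity gives $x:=d\Lambda'(q_*)>1$. A union bound, Markov's inequality and (4.6) yield
$$P(A_n(x-2\eta))\le2^{-n(q_*(x-1-2\eta)+o(1))}.$$
Tilt $P$ by $\tilde L_n(v)^{q_*}$. Under the tilted law, Chernoff's bound and (4.6) show that $|\log_2\tilde L_n(v)-nx|\le\eta n$ with probability tending to one, uniformly in $v$. The $P_v$-probability of this event is therefore at least
$$\tfrac12\,2^{-n(q_*-1)(x+\eta)}E\tilde L_n(v)^{q_*}.$$
Lemma 4.4 with $u$ large then gives
$$P_v(A_n(x-2\eta))\ge2^{-n((q_*-1)(x-1+\eta)+o(1))}.$$
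The ratio of the two exponents tends to $1-1/q_*$ as $\eta\to0$. Choose $\eta$ so small that the ratio is below $1-1/q$. Then take the least $n$ for which the bound under $P$ is at most $\varepsilon$.

*Case $q_*=1/\rho$.* Choose $s$ with $1-\rho<s<1-1/q$, and fix $v_0\in[2,3]$. By Lemma 4.2(a), some compactly supported unit vector $f$ has $\langle f,(I+K_{v_0})f\rangle>1/s$. Contracting $f$ towards $v_0$ by unitary dilations preserves this inequality and makes $f$ tend weakly to zero. Hence $\|\Phi f-f\|\to0$, and the inequality eventually holds for $\Phi f$. By continuity it also holds for all $v$ near $v_0$.

Compactness gives unit vectors $f_1,\dots,f_j$ such that, for every $v\in[2,3]$, some $\xi(\Phi f_i)$ has $P_v$-variance above $1/s$. The event $A=\{\max_i|\xi(\Phi f_i)|>z\}$ satisfies
$$P(A)\le2je^{-z^2/2},\qquad P_v(A)\ge e^{-(s+o(1))z^2/2}.$$
Choose $z$ to make the first bound equal to $\varepsilon$. ∎

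*Proof of Proposition 3.4.* The pooled path follows model (I) in dimension $Rd$. We may thus take $R=1$ and $d\kappa>1$; neither (4.6) nor Lemma 4.4 used $d\kappa<1$. Fix $1<x<x+\eta<d\kappa$. Then $P(A_n(x))\le(n2^n+1)2^{-nx}$ is summable. For small $u>0$,
$$P_v(\tilde L_n(v)\le2^{n(x+\eta)})\le2^{nu(x+\eta)}E\tilde L_n(v)^{1-u}\to0 .$$
By Lemma 4.4, the event $\limsup_nA_n(x)$ has probability zero under $P$ and one under each $P_v$. By (2.1) this remains true with a drift. Testing each window $[jh,(j+1)h]$ in this way gives no false alarms, and delay at most $2h$ for $\theta\in[2h,T-2h]$. The risk is $O(h)$, and $h$ is arbitrary. ∎

**Remark 4.5.** For $1/3<H<1/2$, model (I) satisfies [13, Assumption 3.1] with separation function $c'\sigma x^H$. Proposition 4.2 of [13] then asserts false alarm probability $\varepsilon$ and a fixed delay bound with probability $1-\varepsilon$, for every $\varepsilon$. For large $\sigma$ that delay bound is small, and when $d\kappa<1$ the assertion contradicts (4.1). The argument there approximates the distance to the hidden pre-change path, which is not a function of the observation. We do not use those guarantees.

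## 5. Repeated experiments with a common change-point

### 5.1. The distance to the quorum

A prompt vote needs the expected count to lie close to the quorum. Keeping the sensors responsive uses up the remaining distance through false alarms. The next lemma makes this precise.

Fix $[t_1,t_2]\subset(0,T)$ on which the prior density is bounded below, with $\mathbb P(\theta>t_2)>0$. Define $p_*$ by $\mathbb P(\mathrm{Bin}(R,p_*)\ge k)=\frac12$. For a local rule $\tau$, put
$$G(t)=p_*-P(\tau\le t).$$
Given $h>0$, call $v$ *good* if $P_v(v<\tau\le v+h)\ge G(v)$.

**Lemma 5.1.** *There are $c_1,c_2,h_0>0$, depending only on $\nu,c,T$, such that in either model a rule with risk at most $c_1h$, where $h\le h_0$, has the following properties.*

*(a) $P^{\otimes R}(\tau^{(k)}\le t_2)\le h$.*

*(b) $G\ge g$ on $[0,t_2]$, where $g=1/(4R)$. If $k\le\alpha R$ with $\alpha<1$, one may take $g=c_\alpha\sqrt k/R$.*

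*(c) There are at least $c_2/h$ disjoint intervals $(s,s+2h]\subset[t_1,t_2]$ for which at least half of $[s,s+h]$ is good.*

*Proof.* The false alarm probability is at least $\mathbb P(\theta>t_2)P^{\otimes R}(\tau^{(k)}\le t_2)$, which gives (a).

Take $h_0\le1/4$. Between $P(\tau\le t_2)$ and $p_*$, the function $p\mapsto\mathbb P(\mathrm{Bin}(R,p)\ge k)$ rises by at least $1/4$. Its derivative is $R\,\mathbb P(\mathrm{Bin}(R-1,p)=k-1)$. This is at most $R$, and by Stirling's formula at most $C_\alpha R/\sqrt k$ when $k\le\alpha R$. Part (b) follows.

If $v\in[t_1,t_2]$ is not good, then $P_v(\tau\le v+h)<p_*$. Taking $h_0\le T-t_2$, the delay cost given $\theta=v$ is then at least $ch/2$. For small $c_1$, such points occupy at most one eighth of $[t_1,t_2]$. Divide this interval into windows of length $h$, discard those that are more than half bad, and keep the larger parity class. This gives (c). ∎

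Suppose in addition that (4.1) holds at scale $h$. Apply it to $\{s<\tau\le s+2h\}$ for an interval from (c). Since $G$ is nonincreasing,
$$G(s)-G(s+2h)\ge\Big(\frac{G(s+2h)}{2M}\Big)^{q/(q-1)}.\tag{5.1}$$
Thus $G(s)\ge(1+u)G(s+2h)$, where $u=g^{1/(q-1)}(2M)^{-q/(q-1)}\le1$. Multiplying over the intervals gives $1\ge g(1+u)^{c_2/h}$, and therefore
$$h\ge c_2\log2\cdot\frac{g^{1/(q-1)}(2M)^{-q/(q-1)}}{\log(1/g)}.\tag{5.2}$$

### 5.2. From local tests to signature votes

For the upper bounds, we let a fraction $p_0$ of the sensors vote near time zero, which brings the count close to the quorum. The passage to signatures uses the Stone–Weierstrass theorem, as in [1].

**Lemma 5.2.** *Let $h<T/4$. Suppose $P(\tau\le T)=e_0$ and $P_v(\tau\le v+2h)\ge e_1$ for all $v\in[2h,T-2h]$. For $p_0\in[0,1)$, put $\bar e_i=p_0+(1-p_0)e_i$. Then, in either model,*
$$V^{\rm sig}_{R,k}\le Ch+\mathbb P(\mathrm{Bin}(R,\bar e_0)\ge k)+cT\,\mathbb P(\mathrm{Bin}(R,\bar e_1)<k).\tag{5.3}$$
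*In particular, if $k\le\alpha R$ and $g>0$ satisfies $e_0\le k/R-g$ and $(1-\alpha)(e_1-e_0)\ge2g$, then*
$$V^{\rm sig}_{R,k}\le Ch+Ce^{-R^2g^2/(4k)}.\tag{5.4}$$

*Proof.* The risk of any local rule $\tau$ is at most $Ch+\Psi(\tau)$, where
$$\Psi(\tau)=P^{\otimes R}(\tau^{(k)}\le T)+cT\int_{2h}^{T-2h}P_v^{\otimes R}(\tau^{(k)}>v+2h)\,\nu(dv).$$
Let $E_n$ be the event that the first coordinate of $nX_h$ has fractional part below $p_0$. Set $\tau_n=\tau\wedge h$ on $E_n$, and $\tau_n=\tau$ elsewhere. Since $X_h$ has a density, the Riemann–Lebesgue lemma gives $P_v(E_n\cap A)\to p_0P_v(A)$ for every event $A$, and likewise under $P$. By dominated convergence, $\limsup_n\Psi(\tau_n)$ is at most the sum of the binomial terms in (5.3).

It remains to approximate a given rule $\tau$ by signature rules. Fix $\delta>0$. Choose a compact set $\mathcal K_0\subset\{\tau=\infty\}$ that misses less than $\delta$ of its $P$-measure. Choose a compact set
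$$\mathcal K_1\subset\{(v,x):2h\le v\le T-2h,\ \tau(x)\le v+2h\}$$
that misses less than $\delta$ of its measure under $\nu(dv)P_v(dx)$. The two sets of stopped paths
$$\{(t,x_{\cdot\wedge t}):x\in\mathcal K_0,\ t\le T\},\qquad\{(v+2h,x_{\cdot\wedge(v+2h)}):(v,x)\in\mathcal K_1\}$$
are compact. They are disjoint because $\tau$ is a stopping time.

Time and the moments $\int_0^ts^jx_s\,ds$ are continuous and separate stopped paths. Some polynomial in them therefore has modulus below one on the first set and above one on the second. The corresponding rule satisfies $\Psi(\tau_l)\le\Psi(\tau)+(1+cT)R\delta$. This proves (5.3).

For (5.4), choose $p_0\le\alpha$ so that $\bar e_0=k/R-g$. Then $\bar e_1\ge k/R+g$. Apply the binomial Chernoff bounds, using $Rg\le k$. ∎

We apply the lemma to rules of the following form. Given events $A_j\in\mathcal F_{(j+2)h}$ for $2\le j\le T/h-2$, the *window rule* stops at $(j+2)h$ for the first $j$ such that $A_j$ occurs.

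### 5.3. Independent noises

*Proof of Theorem 3.2.* *Lower bound.* Fix $1<q<q_*$. Proposition 4.1(i) and (5.2) give
$$V_{R,k}\ge\frac{c'(\sqrt k/R)^{1/(q-1)}}{\log R}\quad(k\le\alpha R),\qquad V_{R,k}\ge\frac{c'R^{-1/(q-1)}}{\log R}\quad(k\le R).\tag{5.5}$$

For fixed $k$ we can do better. Take a rule with risk at most $c_1h$, where $h$ is small, and let $p=P(\tau\le t_2)$. Splitting the sensors into $k$ groups shows that $\mathbb P(\mathrm{Bin}(R,p)\ge k)\ge c'_k\min(1,Rp)^k$. Lemma 5.1(a) then gives $p\le C_kh^{1/k}/R$. On the other hand, summing (5.1) with $G\ge1/(4R)$ gives $p\ge c'h^{-1}R^{-q/(q-1)}$. Hence
$$V_{R,k}\ge c'_kR^{-\frac k{(k+1)(q-1)}}.$$
Use this for $k\le k_0$ and (5.5) for $k>k_0$. Letting $k_0\to\infty$ and $q\uparrow q_*$ gives the uniform lower bound.

*Upper bound.* Fix $q>q_*$ and a small $\eta>0$. Use the window rule with the events of Proposition 4.1(ii) at $t=jh$. It has $e_0\le T\varepsilon/h$, and we may take $e_1=\varepsilon^{1-1/q}$.

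If $k\ge4R^{2\eta}$, put $g=R^\eta\sqrt k/R\le k/(2R)$. Choose $\varepsilon$ so that $e_1=3g/(1-\alpha)$, and put $h=T\varepsilon/g$. Then $e_0\le g$, and (5.4) gives
$$V^{\rm sig}_{R,k}\le C(R^\eta\sqrt k/R)^{1/(q-1)}+Ce^{-R^{2\eta}/4}.$$

If $k<4R^{2\eta}$, take $p_0=0$, $e_1=8R^{2\eta-1}$ and $h=(TR\varepsilon)^{k/(k+1)}$. The first binomial probability in (5.3) is at most $(Re_0)^k\le h$. The second is at most $e^{-R^{2\eta}}$. Hence
$$V^{\rm sig}_{R,k}\le CR^{-\frac{1-2\eta q}{q-1}\cdot\frac k{k+1}}.$$

Let $\eta\to0$ and $q\downarrow q_*$ to obtain the uniform upper bound. The statement about the minimum follows from (5.5) and the choice $k=\lceil\log R\rceil$. ∎

### 5.4. Shared noise

*Proof of Theorem 3.3.* Write $N=\log R$.

*Lower bound.* Put $h=\eta\delta_R$ and $g=1/(4R)$, and suppose that some rule has risk at most $c_1h$. Apply (2.1) with $m=Ch^{1-H}$ and $q-1=\sqrt N/m\ge1$. On $\mathcal F_{v+2h}$ it gives $P_v(A)\le MP(A)^{1-1/q}$, where
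$$M=e^{m\sqrt N/2},\qquad g^{1/(q-1)}M^{-q/(q-1)}\ge e^{-3m\sqrt N}.$$

If $H>1/2$, then (5.2) gives
$$hN\ge c'e^{-3m\sqrt N}=c'N^{-C\eta^{1-H}}.$$
But $hN=N^{-(2H-1)/(2-2H)+o(1)}$. This is a contradiction for small $\eta$ and large $R$.

If $H<1/2$, apply the same bound on $P_v$ to $\{v<\tau\le v+h\}$, at a good $v\le t_2-h$. It gives $G(v)-G(v+h)\ge e^{-3m\sqrt N}G(v)$, so
$$G(v+h)\le3m\sqrt N\,G(v)=N^{H-1/2+o(1)}G(v).$$
Such a drop occurs in each interval of Lemma 5.1(c). Therefore
$$\log(4R)\ge\frac{c_2}h\big(\tfrac12-H-o(1)\big)\log N=\frac{c_2}\eta\big(\tfrac12-H-o(1)\big)N,$$
which again fails for small $\eta$.

*Upper bound.* Let $k=\lfloor\alpha R\rfloor+1$, $g=R^{-1/3}$ and $h=C_0\delta_R$. By (5.4), with a slightly larger $\alpha$, it suffices to find a window rule with $e_0\to0$ and $(e_1-e_0)/g\to\infty$. Set
$$Y_j=\frac{\langle r,X_{(j+2)h}-X_{(j+1)h}\rangle}{|r|\sigma h^H},\qquad A_j=\{Y_j>z_j\},\qquad\mu=\frac{|r|h^{1-H}}\sigma .$$
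Under $P$, each $Y_j$ is standard normal. Under $P_v$, all of them are shifted by nonnegative constants, and $Y_j$ is shifted by $\mu$ if $v\le(j+1)h$.

If $H>1/2$, take $z_j=z$ with $P(A_j)=gh/T$. Then $e_0\le g$ and $z\ge c'\sqrt N$. We may take $e_1=e^{z\mu-\mu^2/2}gh/T$. Now $z\mu\ge c'C_0^{1-H}\log N$, whereas $\log(1/h)\le(\log N)/(2-2H)$. Thus $e_1/g\to\infty$ when $C_0$ is large.

If $H<1/2$, put $u=\mu/8$ and choose $z_j$ so that $P(A_j)=u^j$. Then $e_0\le2u^2\to0$, and $z_j\ge1\ge\mu$ for large $R$. Disjoint increments are negatively correlated, so
$$P(A_i\mid Y_j=y)\le u^i\qquad(i\ne j,\ y\ge0).$$
For $v\in[jh,(j+1)h]$ it follows that
$$P_v\Big(\bigcup_{i\le j}A_i\Big)\ge P\Big(\bigcup_{i\le j}A_i\Big)+\tfrac12P(z_j-\mu<Y_j\le z_j)\ge e_0-2u^{j+1}+\tfrac12\mu u^j .$$
The last step uses that the normal density exceeds the normal tail beyond $1$. The right side equals $e_0+2u^{j+1}$, so we may take $e_1=e_0+u^{T/h}$. Since $\log(1/u)\le\log N$ for large $R$, the choice $C_0=4T$ gives $e_1-e_0\ge R^{-1/4}$. ∎

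## 6. Conclusion

In the regimes of Theorems 3.2 and 3.3, no common local rule and no quorum makes the Bayes risk exponentially small in $R$. With shared noise, the gain from replication is logarithmic. With independent noises it is polynomial, and the exponent is determined by the junction alone, whatever the drift.

We have not treated the boundary case $d\kappa=1$, refined the $o(1)$ in Theorem 3.2, or bounded the signature level that the optimal rates require.

## Appendix A. Proof of Lemma 4.3

Write $K=K_v$ and $\varphi=\varphi_q$. The function $\varphi$ is smooth on $\Sigma=[-\frac\rho{1+\rho},\frac\rho{1-\rho}]$, which contains the spectra of $S_n(v)$, of $K$ and of its compressions. Let $\chi$ be multiplication by the indicator of $\{2^{-n}<|y-v|<1\}$. By (4.4), for every measurable set $F$,
$$\|K\mathbf 1_F\|_{\rm HS}^2\le C\int_F\frac{dy}{|y-v|}.\tag{A.1}$$

*Step 1: replacing $\Pi_n$ by $\chi$.* We claim that $\|K(\Pi_n-\chi)\|_{\rm HS}\le C$. At most four cells lie within distance less than $2^{-n}$ of $v$, and their part of $\Pi_n$ has bounded rank. On each other cell $D$, replace averaging by multiplication by $\mathbf 1_D$. By Lemma 4.2(c), the total squared error is at most $C\sum_Dw_D(v)^2\le C$. The union of these cells differs from the support of $\chi$ only where $|y-v|\in[2^{-n},2^{1-n}]\cup[1,2]$. This contributes $O(1)$ by (A.1), which proves the claim.

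Consequently $\|S_n(v)-\chi K\chi\|_{\rm HS}\le C$. By (A.1), both operators have Hilbert–Schmidt norm $O(\sqrt n)$. Differentiating along a segment, and using $|\varphi'(x)|\le C|x|$ on $\Sigma$, gives
$$|\operatorname{tr}\varphi(S)-\operatorname{tr}\varphi(S')|\le C(\|S\|_{\rm HS}+\|S'\|_{\rm HS})\|S-S'\|_{\rm HS}.$$
Hence $\operatorname{tr}\varphi(S_n(v))=\operatorname{tr}\varphi(\chi K\chi)+O(\sqrt n)$.

*Step 2: a Szegő estimate.* We follow the argument of [8]. Take an orthonormal eigenbasis $(f_j)$ of $\chi K\chi$ in the range of $\chi$. The spectral measure of $K$ at $f_j$ has the corresponding eigenvalue as its mean, and has variance $\|(I-\chi)Kf_j\|^2$. Taylor's formula gives
$$|\operatorname{tr}\varphi(\chi K\chi)-\operatorname{tr}\chi\varphi(K)\chi|\le C\|(I-\chi)K\chi\|_{\rm HS}^2 .$$
In the logarithmic coordinates of Lemma 4.2, $\chi$ restricts to an interval of length $n\log2$. The operator $K$ becomes convolution with a matrix kernel $\mathsf k$, which is square integrable by (4.2). The right side is therefore
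$$C\int|\mathsf k(z)|^2\min(|z|,n\log2)\,dz=o(n).$$

*Step 3: the integral.* By (4.2) and Plancherel's theorem,
$$\operatorname{tr}\chi\varphi(K)\chi=\frac{dn\log2}{2\pi}\int_{\mathbb R}\Big[\frac q2\log(1-\rho_\lambda^2)-\frac12\log(1-q^2\rho_\lambda^2)\Big]d\lambda .$$
For $0\le u<\pi/2$,
$$\int_{\mathbb R}\log\Big(1-\frac{\sin^2u}{\cosh^2\pi\lambda}\Big)d\lambda=-\frac{2u^2}\pi .$$
Indeed, both sides vanish at zero, and the derivative of the left side is
$$-2\sin2u\int_{\mathbb R}\frac{d\lambda}{\cosh2\pi\lambda+\cos2u}=-\frac{4u}\pi.$$
Taking $\sin u=\rho$ and $\sin u=q\rho$ shows that the trace equals $d\Lambda(q)\,n\log2$. All the estimates are uniform in $v\in[2,3]$. ∎
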